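# Accuracy Estimates for Stochastic Growth Models without Second Derivatives of the Value Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the error bounds of Santos and Vigo for dynamic programming with piecewise affine interpolation: the error in the value function is quadratic in the mesh size, the error in the policy is linear, and the constants are bounded by the primitives. The model is theirs, with smooth, strongly concave returns and interior optimal paths. We also require either that optimal plans stay interior under small changes of the initial shock or, more generally, that the value function be Lipschitz in the shock. The latter property is taken for granted in the original argument, and an example shows that quadratic convergence can fail without it. Under the first condition, a single comparison of two plans replaces the theory of second-order differentiability of the value function.

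## 1. Introduction

A common way to solve a growth model is to iterate on the Bellman equation at the vertices of a grid and interpolate between them. Santos and Vigo (1995), henceforth SV, gave the basic error analysis of this method.[^1] For mesh size $h$ and discount factor $\beta$, they bound the error in the value function $W$ by $\gamma h^2/[2(1-\beta)]$, where $\gamma=\|D^2W\|$, and deduce an error of order $h$ for the policy (their Theorem 3.5 and Corollary 3.6).

Nearly all the work lies in controlling $\gamma$. SV obtain the Hessian in the capital stock from an auxiliary infinite-horizon quadratic program, relying on Gallego (1993) and Santos (1992, 1994). They then construct the cross derivatives, differentiate the policy by the implicit function theorem, and finally construct the Hessian in the shock.

We use none of these derivatives. We move the initial state and keep the old optimal plan. The payoff of that plan is a smooth function of the state. The plan violates the new Euler equations only to first order, so by strong concavity it is suboptimal only to second order. This bounds the curvature of $W$ from both sides and in all directions at once, which is all that interpolation requires.

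One point in the hypotheses needs care. Among their preliminaries, SV state without proof an envelope formula for the derivative of $W$ in the shock. The natural calculation behind it holds the optimal plan fixed, and so presupposes that the plan remains feasible. We make this explicit as Condition F. Some such condition is unavoidable: we construct a model that meets the four numbered assumptions of SV, yet whose error is not bounded by any positive power of $h$. To lose no generality, we also prove the estimates when $W$ is only known to be Lipschitz in the shock (Condition L). This covers every model in which their envelope formula holds, and every model on a compact polyhedron in which their constant $\gamma$ is finite.

The ingredients have a history. Supporting $W$ from below by the payoff of a fixed plan is the idea of Benveniste and Scheinkman (1979). That small Euler residuals cause a quadratic loss is the theme of Santos (2000), and similar estimates are standard in perturbation theory [Bonnans and Shapiro (2000)]. The closest regularity result is that of Montrucchio (1987), who derived Lipschitz policies from strong concavity in deterministic models. Two-sided curvature bounds are familiar in continuous-time control [e.g., Cannarsa and Sinestrari (2004), and de Feo, Święch and Wessels (2023)]. The passage from interpolation error to the final bounds follows SV. Our contribution is to use the residual estimate in place of their differentiability analysis, and to identify the hypothesis that their argument needs.

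Section 2 describes the model. Section 3 contains the complete proof under Condition F. Section 4 presents the example, and Section 5 concludes. The Appendix treats Condition L.

[^1]: A revised version appeared as Santos and Vigo-Aguiar (1998). All hypotheses and numbering quoted here are those of the 1995 paper.

## 2. The Model and Preliminary Considerations

A state is a pair $x=(k,z)$ in $S=K\times Z\subset R^l\times R^m$. The shock follows $z_t=\varphi(z_{t-1},\varepsilon_t)$ with i.i.d. innovations, and $E_t$ denotes expectation given $\varepsilon_1,\dots,\varepsilon_t$. A plan chooses $k_{t+1}$ as a measurable function of these innovations, subject to $(k_t,k_{t+1},z_t)\in\Omega$. The set $\Omega\subset K\times K\times Z$ offers a choice at every state. For $0<\beta<1$, let

$$W(k_0,z_0)=\sup\sum_{t\ge0}\beta^tE\,v(k_t,k_{t+1},z_t). \tag{2.1}$$

We write $|\cdot|$ for Euclidean and induced operator norms, and $\|\cdot\|$ for the supremum norm. The following are the assumptions of SV, with names given to the constants.

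**ASSUMPTION 1:** *$S$ has interior points and $\Omega$ is closed. The sections $\Omega_z=\{(k,k'):(k,k',z)\in\Omega\}$ are convex and depend continuously on $z$.*

**ASSUMPTION 2:** *$v$ is bounded and continuous on $\Omega$. On $\operatorname{int}\Omega$ it is $C^2$, with $|Dv|\le B$ and $|D^2v|\le L$. For some $\alpha>0$ and all $z$, the function $v(k,k',z)+\frac\alpha2|k'|^2$ is concave in $(k,k')$.*

**ASSUMPTION 3:** *From any state in $\operatorname{int}S$, the optimal triples $w_t=(k_t,k_{t+1},z_t)$ lie in $\operatorname{int}\Omega$ at all dates and for all realizations.*

**ASSUMPTION 4:** *$\varphi$ is continuous, and is $C^2$ in $z$ with bounded, jointly continuous derivatives. For some $C\ge1$ and $0\le\rho\le1$, both $|\partial z_t/\partial z_0|$ and $|\partial^2z_t/\partial z_0^2|$ are at most $C\rho^t$.*

We use the following textbook facts [Stokey and Lucas (1989, Ch. 9)]. The function $W$ is concave in $k$ and is the only bounded continuous solution of $W=TW$, where

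$$TV(k,z)=\max_{k':\,(k,k',z)\in\Omega}\ \big\{v(k,k',z)+\beta E\,V(k',\varphi(z,\varepsilon))\big\}. \tag{2.2}$$

The operator $T$ is a contraction of modulus $\beta$. For $V=W$, call the maximand $f_x(k')$. It has a unique maximizer $g(x)$, which is continuous in $x$ and generates the optimal plan. At interior states, $D_1W(x)=D_1v(k,g(x),z)$ [Benveniste and Scheinkman (1979)].

By Assumption 2, if $w\in\operatorname{int}\Omega$ and $w+(u,u',0)\in\Omega$, then

$$v\big(w+(u,u',0)\big)-v(w)\le Dv(w)\cdot(u,u',0)-\tfrac\alpha2|u'|^2. \tag{2.3}$$

Since $|D_1W|\le B$, we may differentiate $f_x$ under the expectation. Its first-order condition along an interior optimal path is the Euler equation

$$D_2v(w_t)+\beta E_tD_1v(w_{t+1})=0. \tag{2.4}$$

At this stage SV also assert, as their equation (2.5), that

$$D_2W(k_0,z_0)=\sum_{t\ge0}\beta^tE\Big[D_3v(w_t)\frac{\partial z_t}{\partial z_0}\Big]. \tag{2.5}$$

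Section 4 shows that this does not follow from Assumptions 1–4. We do not assume it, and use instead either of two conditions. Throughout, $z_t'$ denotes the shock started from $z_0'$ and driven by the same innovations as $z_t$.

**CONDITION F:** *For each $(k_0,z_0)\in\operatorname{int}S$, with optimal plan $\{k_t\}$, there is a neighborhood of $z_0$ such that $(k_t,k_{t+1},z_t')\in\operatorname{int}\Omega$ for all $z_0'$ in it, all dates and all realizations.*

**CONDITION L:** *There is a finite $\Lambda$ such that $|W(k,z')-W(k,z)|\le\Lambda|z'-z|$ whenever the segment joining the two states lies in $\operatorname{int}S$.*

Condition F follows from Assumption 3 when the constraints do not depend on $z$. By uniform continuity of $g$, it also holds when $S$ is compact and all choices within a fixed distance of $g(x)$ are feasible at every $x$. Condition L follows from (2.5), whose right-hand side is bounded.

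## 3. Theoretical Results

We first bound the curvature of $W$, and then derive the error estimates.

### 3.1. Curvature of the Value Function

Let $\gamma\in[0,\infty]$ be the least constant for which both functions $\frac\gamma2|x|^2\pm W(x)$ are convex on every segment in $\operatorname{int}S$. When $W$ is $C^2$, this is exactly the constant $\|D^2W\|$ of SV. Put

$$\gamma_1=\frac{LC^2}{1-\beta\rho^2}+\frac{BC}{1-\beta\rho},\qquad \gamma_2=\frac{(1+\beta)L^2C^2}{\alpha(1-\beta\rho^2)}.$$

**LEMMA 3.1:** *Let Assumptions 1–4 and Condition F hold, and let $x\in\operatorname{int}S$. On some ball around $x$ there is a $C^2$ function $F$ with $|D^2F|\le\gamma_1$ and*

$$0\le W(x')-F(x')\le\tfrac{\gamma_2}2|x'-x|^2. \tag{3.1}$$

**PROOF:** Let $\{k_t\}$ be optimal from $x$. Starting from $x'=(k_0',z_0')$, make the same choices $k_1,k_2,\dots$ The resulting triples and payoff are

$$w_0(x')=(k_0',k_1,z_0'),\qquad w_t(x')=(k_t,k_{t+1},z_t')\ \ (t\ge1),\qquad F(x')=\sum_{t\ge0}\beta^tE\,v(w_t(x')).$$

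By Condition F, all these triples lie in $\operatorname{int}\Omega$ for $x'$ in a small ball. Hence $F\le W$ there. The first and second derivatives of $w_t(\cdot)$ are bounded by $C\rho^t$. By the chain rule and dominated convergence, $F$ is $C^2$ and

$$|D^2F|\le\sum_t\beta^t\big(LC^2\rho^{2t}+BC\rho^t\big)=\gamma_1 .$$

Write the triples that are optimal from $x'$ as $w_t(x')+U_t$, where $U_t=(u_t,u_{t+1},0)$ and $u_0=0$. The $u_t$ are uniformly bounded,[^2] so all the series below converge absolutely. Let $N^2=\sum_t\beta^tE|u_{t+1}|^2$, so that $\sum_t\beta^tE|U_t|^2=(1+\beta)N^2$. Summing (2.3) gives

$$W(x')-F(x')\le\sum_t\beta^tE\big[Dv(w_t(x'))\cdot U_t\big]-\tfrac\alpha2N^2.$$

If the gradients are evaluated at $w_t=w_t(x)$ instead, the series vanishes by (2.4):

$$\sum_t\beta^tE\big[Dv(w_t)\cdot U_t\big]=\sum_t\beta^tE\big[\big(D_2v(w_t)+\beta E_tD_1v(w_{t+1})\big)\cdot u_{t+1}\big]=0.$$

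The mean value inequality on the ball gives $|Dv(w_t(x'))-Dv(w_t)|\le LC\rho^t|x'-x|$. Subtracting the vanishing series and applying the Cauchy–Schwarz inequality, we obtain

$$W(x')-F(x')\le LC\Big(\frac{1+\beta}{1-\beta\rho^2}\Big)^{1/2}|x'-x|\,N-\tfrac\alpha2N^2 .$$

The maximum of the right-hand side over $N$ is $\frac{\gamma_2}2|x'-x|^2$. ∎

[^2]: This is clear if $K$ is bounded. In general, (2.3) gives $\frac\alpha2|u_{t+1}|^2\le2\|v\|+B(|u_t|+|u_{t+1}|)$. Thus, for a large enough $R$, $|u_t|\le R$ implies $|u_{t+1}|\le R$.

**THEOREM 3.2:** *Under Assumptions 1–4 and Condition F, $\gamma\le\gamma_1+\gamma_2$.*

**PROOF:** By Lemma 3.1, for each interior $x$ and all small $d$,

$$|W(x+d)+W(x-d)-2W(x)|\le(\gamma_1+\gamma_2)|d|^2.$$

Take $c>\gamma_1+\gamma_2$ and $\psi(x)=\frac c2|x|^2\pm W(x)$. Then $\psi(x+d)+\psi(x-d)>2\psi(x)$ for small $d\ne0$. On a segment in $\operatorname{int}S$, the difference between $\psi$ and its chord therefore has no interior maximum. So $\psi$ lies below its chords and is convex. Now let $c\downarrow\gamma_1+\gamma_2$. ∎

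Inequality (3.1) also gives $DW(x)=DF(x)$, which proves (2.5). Hence Condition F implies Condition L. The Appendix establishes the following extension to the weaker condition.

**THEOREM 3.3:** *Under Assumptions 1–4 and Condition L, $\gamma$ is at most a finite constant that depends only on $\alpha,\beta,B,L,C$.*

### 3.2. Accuracy Estimates

Let $S$ now be a polyhedron, triangulated by simplices of diameter at most $h$. Let $I^hV$ be the function that agrees with $V$ at the vertices and is affine on each simplex. Its values are averages of values of $V$, so the linear operator $I^h$ does not increase the supremum norm. Hence $I^hT$ is a contraction of modulus $\beta$ on the bounded, continuous functions that are affine on each simplex. Its fixed point $W^h$ is the computed value function of SV. Let $g^h(x)$ be any maximizer in (2.2) for $V=W^h$.

**THEOREM 3.4:** *Let Assumptions 1–4 hold, together with Condition F or Condition L. Then $\gamma$ is bounded in terms of the primitives as in Theorem 3.2 or 3.3, respectively, and*

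$$\|W-W^h\|\le\frac{\gamma}{4(1-\beta)}\,h^2.$$

**PROOF:** The functions $\frac\gamma2|x|^2\pm W$ are convex inside each simplex, and by continuity on the whole simplex. Let $x=\sum_i\lambda_ix^i$ be a convex combination of its vertices. Jensen's inequality, applied to both functions, gives

$$|W(x)-I^hW(x)|\le\frac\gamma2\Big(\sum_i\lambda_i|x^i|^2-|x|^2\Big)=\frac\gamma4\sum_{i,j}\lambda_i\lambda_j|x^i-x^j|^2\le\frac\gamma4h^2.$$

Since $W=TW$ and $W^h=I^hTW^h$,

$$\|W-W^h\|\le\|W-I^hW\|+\|I^hTW-I^hTW^h\|\le\frac\gamma4h^2+\beta\|W-W^h\|.\qquad∎$$

**COROLLARY 3.5:** *Under the hypotheses of Theorem 3.4, for every $x\in S$,*

$$|g(x)-g^h(x)|\le\Big(\frac{\beta\gamma}{\alpha(1-\beta)}\Big)^{1/2}h.$$

**PROOF:** The function $f_x(k')+\frac\alpha2|k'|^2$ is concave, and $g(x)$ maximizes $f_x$ over a convex set. The point $g^h(x)$ maximizes, over the same set, a function within $\beta\|W-W^h\|$ of $f_x$. Therefore

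$$\tfrac\alpha2|g(x)-g^h(x)|^2\le f_x(g(x))-f_x(g^h(x))\le2\beta\|W-W^h\|,$$

and Theorem 3.4 applies. ∎

**REMARKS:**

1. The corresponding constants in SV are $\gamma/[2(1-\beta)]$ and $(2\gamma/[\alpha(1-\beta)])^{1/2}$, so the bounds above imply theirs. The improvement is routine. Sharp interpolation constants are given by Waldron (1998), and policy estimates of this kind by Maldonado and Svaiter (2007).

2. Neither the size of the neighborhoods in Condition F nor the constant $\Lambda$ in Condition L enters the bounds.

3. If there is no exogenous state, then $W$ is concave and $F$ equals $v(\cdot,k_1)$ plus a constant. The proof of Theorem 3.2 then gives $\gamma\le\|D_{11}v\|$, which is the uniform bound in inequality (3.2) of SV.

## 4. A Model without Quadratic Convergence

This section is not used in the proofs. It shows that Assumptions 1–4 must be supplemented. The idea is to let the return function oscillate rapidly in the shock, while confining the feasible set to a thin strip on which the derivatives of the return stay bounded.

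**PROPOSITION 4.1:** *There is a model satisfying Assumptions 1–4, with $S$ a box in $R^3$, such that on uniform grids*

$$\|W-W^h\|\ge\frac1{\log(1/h)}-O(h)\qquad\text{as }h\to0.$$

**PROOF:** Let $\beta=\frac12$, $K=[-1,1]$ and $z=(\xi,\tau)\in Z=[-1,1]\times[0,\tau_0]$, with $\tau_0$ small. For $\tau>0$ put

$$\delta=\tau^2,\qquad\sigma=\exp(1/\delta),\qquad\theta=\frac{100}\delta\tanh(\sigma\xi).$$

*The shock.* Let $\varepsilon$ be uniform on $[-1,1]$. Set $\varphi=0$ for $\tau=0$, and otherwise

$$\varphi(z,\varepsilon)=\Big(\sigma^{-4}\operatorname{artanh}\big(0.64\sin\theta+\tfrac{\pi\delta\varepsilon}{400}\big),\ \tfrac\tau2\Big).$$

The first component and its first two derivatives in $z$ are $O(\tau^{-j}\sigma^{-2})$ for some $j$, and so vanish as $\tau\to0$. Thus $\varphi$ is $C^2$ in $z$, with bounded second derivative and with $|D_1\varphi|\le\frac34$ for small $\tau_0$. The chain rule gives Assumption 4 with $\rho=\frac34$. The next-period values of $\delta$, $\sigma$ and $\theta$ are

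$$\delta^+=\delta/4,\qquad\sigma^+=\sigma^4,\qquad\theta^+=\frac{256\sin\theta}\delta+\pi\varepsilon .$$

*The return.* Let $P$ be the $2\pi$-periodic primitive, with mean zero, of $\frac13\cos^4\theta-\frac18-\sin\theta\cos\theta$. Define $b$, $r>0$, $M$ and $n$ by

$$b=\tfrac18+\delta\sin\theta,\qquad r^2=\tfrac14-\delta\big(\sin\theta-\tfrac13\cos^3\theta\big),$$

$$M=\frac{2r^2}{1+\sin\theta\cos\theta},\qquad n=\tfrac14+\tfrac\delta4\sin\theta+\delta^2\big(\tfrac\theta8+P(\theta)\big).$$

At $\tau=0$ take $(b,r,M,n)=(\frac18,\frac12,\frac12,\frac14)$. Then $b,r,n$ are continuous on $Z$, and $M$ is bounded. Direct computation gives

$$n_\theta=r^2b_\theta,\qquad Mr_\theta=-rb_\theta,\qquad\beta E\,n(\varphi(z,\varepsilon))=b(z). \tag{4.1}$$

In the last identity the periodic terms average out, because $\theta^+$ is uniform over a full period. With $y=k'-rk$, let

$$v=-\tfrac12nk^2+\tfrac12bk'^2-\tfrac12My^2 .$$

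The Hessian of $-v$ in $(k,k')$ has bounded entries, first diagonal entry $n+Mr^2>0$, and determinant $(7M-1)/32+O(\delta)$. Since $M\ge\frac13-O(\delta)$, it is uniformly positive definite for small $\tau_0$.

*The constraint.* Regard $v$ as a function of $(k,k',\theta,\tau)$. By (4.1), $v_\theta=\frac12(b_\theta-M_\theta)y^2$, so $v_\theta$ and all its first derivatives vanish where $y=0$. At such points, the first two derivatives of $v$ in $(k,k',\xi,\tau)$ may therefore be computed with $\theta$ held constant. They are uniformly bounded, because $\tau^2|\theta|\le100$.

By uniform continuity on compact subsets of $\{\tau>0\}$, these derivatives remain bounded on the interior of

$$\Omega=\{(k,k',z):\ k\in K,\ z\in Z,\ |y|\le\omega(\tau)\}$$

for a suitable continuous $\omega:[0,\tau_0]\to[0,\frac14]$ that vanishes only at $0$. As $My^2\to0$ when $\tau\to0$, the return is continuous on $\Omega$. Assumptions 1 and 2 follow.

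*The solution.* By the last identity in (4.1), the Bellman equation is solved by

$$W(k,z)=-\tfrac12n(z)k^2,\qquad g(k,z)=r(z)k .$$

Interior states lead to interior states, with $y=0$. So Assumption 3 holds.

*The error.* Divide each edge of $S$ into the same number of equal parts, and triangulate all cells alike. Since $\|W^h\|\le2\|v\|$, the function $W^h$ has Lipschitz constant $O(1/h)$. Choose $\tau$ so that $\sigma=h^{-2}$, that is, $2\delta=1/\log(1/h)$.

Compare the states $(k,\xi,\tau)=(1,0,\tau)$ and $(1,h^2,\tau)$. The values of $W^h$ differ by $O(h)$. The values of $n$ differ by at least $(12.5\tanh1-\frac14)\delta-O(\delta^2)\ge8\delta$, so those of $W$ differ by at least $4\delta$. Hence $2\|W-W^h\|\ge4\delta-O(h)$. ∎

In this model Condition L and formula (2.5) fail, and $\|D^2W\|=\infty$.

## 5. Concluding Remarks

The accuracy of piecewise affine value iteration depends on a bound for the second differences of $W$, and not on the existence or continuity of its Hessian. Under Condition F that bound comes from comparing two plans. We have not reproved the differentiability theorems of SV (their Theorems 3.1 and 3.2), which are of independent interest but are not needed for the error estimates. What cannot be dispensed with is some first-order control of $W$ in the shock, which interiority of each optimal path does not by itself provide.

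## References

Benveniste, L.M. and J.A. Scheinkman (1979), "On the Differentiability of the Value Function in Dynamic Models of Economics," *Econometrica* 47, 727-732.

Bonnans, J.F. and A. Shapiro (2000), *Perturbation Analysis of Optimization Problems*, Springer.

Cannarsa, P. and C. Sinestrari (2004), *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control*, Birkhäuser.

de Feo, F., A. Święch and L. Wessels (2023), "Stochastic Optimal Control in Hilbert Spaces: $C^{1,1}$ Regularity of the Value Function and Optimal Synthesis via Viscosity Solutions," arXiv:2310.03181.

Gallego, A.M. (1993), "On the Differentiability of the Value Function in Stochastic Growth Models," mimeo, Universidad de Alicante.

Maldonado, W.L. and B.F. Svaiter (2007), "Hölder Continuity of the Policy Function Approximation in the Value Function Approximation," *Journal of Mathematical Economics* 43, 629-639.

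Montrucchio, L. (1987), "Lipschitz Continuous Policy Functions for Strongly Concave Optimization Problems," *Journal of Mathematical Economics* 16, 259-273.

Santos, M.S. (1992), "Differentiability and Comparative Analysis in Discrete-Time Infinite-Horizon Optimization," *Journal of Economic Theory* 57, 222-229.

Santos, M.S. (1994), "Smooth Dynamics and Computation in Models of Economic Growth," *Journal of Economic Dynamics and Control* 18, 879-895.

Santos, M.S. (2000), "Accuracy of Numerical Solutions Using the Euler Equation Residuals," *Econometrica* 68, 1377-1402.

Santos, M.S. and J. Vigo (1995), "Accuracy Estimates for a Numerical Approach to Stochastic Growth Models," Discussion Paper 107, Institute for Empirical Macroeconomics, Federal Reserve Bank of Minneapolis.

Santos, M.S. and J. Vigo-Aguiar (1998), "Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models," *Econometrica* 66, 409-426.

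Stokey, N.L. and R.E. Lucas (1989), *Recursive Methods in Economic Dynamics*, Harvard University Press.

Waldron, S. (1998), "The Error in Linear Interpolation at the Vertices of a Simplex," *SIAM Journal on Numerical Analysis* 35, 1191-1200.

## 6. Appendix

Without Condition F, a choice can be held fixed only one period at a time. We therefore treat capital, cross effects and the shock in turn. This is the order followed by SV, but each of their differentiability results is replaced by an elementary Lipschitz estimate. Step 2 is a stochastic form of the strong-concavity argument of Montrucchio (1987).

**PROOF OF THEOREM 3.3:** All states below are interior, and $c$ denotes constants depending only on $\alpha,\beta,B,L,C$. "Lipschitz" means locally Lipschitz with such a constant. Increments along a smooth curve are then at most $c$ times its length.

The set $K$ is convex, being a projection of $\Omega_z$. If $[z_0,z_0']\subset\operatorname{int}Z$, Assumptions 3 and 4 show that $z_t$ and $z_t'$ are joined in $\operatorname{int}Z$ by a curve of length at most $C|z_0'-z_0|$.

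Let $J_t=\partial z_t/\partial z_0$ and $\bar q(x)=D_3v(k,g(x),z)$, and let $q(x)$ be the right-hand side of (2.5). The function $q$ is continuous and bounded by $c$. With $x_1=(g(x),z_1)$, it satisfies

$$q(x)=\bar q(x)+\beta E[q(x_1)J_1]. \tag{6.1}$$

*Step 1: $D_2W=q$.* Let

$$\ell(x,e)=\liminf_{s\downarrow0}\frac{W(k,z+se)-W(k,z)}s .$$

The choice $g(x)$ is feasible at $(k,z+se)$ for small $s$. Condition L bounds the difference quotients and lets us ignore the remainder in $\varphi(z+se,\varepsilon_1)=z_1+sJ_1e+o(s)$. The Bellman equation and Fatou's lemma therefore give

$$\ell(x,e)\ge\bar q(x)e+\beta E\,\ell(x_1,J_1e).$$

After $t$ iterations the last term is at most $\beta^t\Lambda C|e|$ in absolute value. Hence $\ell(x,e)\ge q(x)e$.

By Condition L, $s\mapsto W(k,z+se)$ is absolutely continuous. Wherever it is differentiable, the inequalities for $e$ and $-e$ force its derivative to equal $q(k,z+se)e$. Thus, for small $e$,

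$$W(k,z+e)-W(k,z)=\int_0^1q(k,z+se)\,e\,ds. \tag{6.2}$$

*Step 2: $g$, $D_1W$ and $q$ are Lipschitz in $k$.* Take optimal plans $k_t$ and $k_t+u_t$ with the same initial shock, and with initial stocks in a sufficiently small ball. By concavity,

$$\Delta_t=W(k_t,z_t)+D_1W(k_t,z_t)u_t-W(k_t+u_t,z_t)\ge0 .$$

The Bellman equation, (2.3) and (2.4) give

$$\Delta_t\ge\tfrac\alpha2|u_{t+1}|^2+\beta E_t\Delta_{t+1}.$$

Since $k_1$ is an interior choice throughout the ball, Taylor's theorem for $v(\cdot,k_1,z_0)$ gives $\Delta_0\le\frac L2|u_0|^2$. Hence

$$\sum_t\beta^tE|u_{t+1}|^2\le\frac L\alpha|u_0|^2 .$$

The term $t=0$ proves the claim for $g$, and so for $D_1W=D_1v(k,g,z)$. By convexity of the sections, the segment between the two optimal triples at each date lies in $\operatorname{int}\Omega$. The Cauchy–Schwarz inequality then gives

$$|q(k_0+u_0,z_0)-q(k_0,z_0)|\le LC\sum_t\beta^tE|(u_t,u_{t+1})|\le c|u_0| .$$

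*Step 3: $D_1W$, $g$ and $\bar q$ are Lipschitz in $z$.* By Step 2, the right-hand side of (6.2) has Lipschitz constant $c|e|$ in $k$. Differentiating the left-hand side in $k$ proves the claim for $D_1W$.

Now let $x=(k,z)$ and $x'=(k,z')$ lie in a sufficiently small ball. Since $Df_x(g(x))=0$, the claim just proved yields $|Df_{x'}(g(x))|\le c|z'-z|$. With $u=g(x')-g(x)$, strong concavity gives

$$0\le f_{x'}(g(x'))-f_{x'}(g(x))\le c|z'-z|\,|u|-\tfrac\alpha2|u|^2 .$$

This proves the claim for $g$, and so for $\bar q$.

*Step 4: $q$ is Lipschitz in $z$.* Let $\{k_t\}$ be optimal from $(k_0,z_0)$ and let $z_0'$ be near $z_0$. With $J_t'=\partial z_t'/\partial z_0'$, put

$$a_t=q(k_t,z_t')J_t'-q(k_t,z_t)J_t .$$

Applying (6.1) to both terms,

$$a_t=\big[\bar q(k_t,z_t')J_t'-\bar q(k_t,z_t)J_t\big]+\beta E_t\Big[\big(q(g(k_t,z_t'),z_{t+1}')-q(k_{t+1},z_{t+1}')\big)J_{t+1}'\Big]+\beta E_ta_{t+1}.$$

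By Steps 2 and 3 and Assumption 4, the first two terms have norm at most $c|z_0'-z_0|$. The $a_t$ are uniformly bounded, so iteration gives

$$|q(k_0,z_0')-q(k_0,z_0)|=|a_0|\le\frac{c}{1-\beta}|z_0'-z_0| .$$

Thus $DW=(D_1W,q)$ is Lipschitz in both variables, and $\gamma\le c$. ∎
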